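# A Random Contraction Approach to Minimizing Symmetric Submodular Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ordering-based algorithms of Queyranne (1998), Nagamochi (2010), and Iwata and Konno (2026) find a nontrivial minimizer of a symmetric submodular function on $n$ elements with $O(n^3)$ oracle calls. The known algorithms with fewer calls go through general submodular function minimization, and the fastest of them performs $\tilde O(n^3)$ arithmetic operations.

We extend the random contraction method of Karger and Stein to arbitrary real-valued symmetric submodular functions. For every fixed $\varepsilon>0$, we obtain a Monte Carlo algorithm that finds an exact nontrivial minimizer with $O(n^{2+\varepsilon})$ oracle calls and $O(n^{2+\varepsilon})$ other operations, where writing down the argument of a call counts as part of the call. The algorithm is fully combinatorial: function values are only added, subtracted, and compared. Moreover, its oracle calls can be made in $O(\log n)$ adaptive rounds. The hidden constants depend on $\varepsilon$ and are very large.

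## 1 Introduction

Consider a real-valued function $f$ on the subsets of an $n$-element set $V$, given by an evaluation oracle. It is *submodular* if
$$f(S)+f(T)\ge f(S\cup T)+f(S\cap T)\qquad(\forall S,T\subseteq V).$$
Grötschel, Lovász, and Schrijver [9] showed that such a function can be minimized in polynomial time, and combinatorial algorithms followed in [11, 20]. Iwata [10] gave a *fully combinatorial* algorithm, that is, one that only adds, subtracts, and compares function values. A recent randomized cutting-plane algorithm of Ene and Nguyen [6] uses $O(n^2\log n)$ oracle calls and $\tilde O(n^3)$ further operations.

The function $f$ is *symmetric* if $f(S)=f(V\setminus S)$ for every $S\subseteq V$. For a symmetric submodular function, the task is to find a *nontrivial minimizer*, which is a set of least value among the nonempty proper subsets. The minimum-cut problems in undirected graphs and hypergraphs are special cases.

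Queyranne [19] solved this problem with $O(n^3)$ oracle calls by generalizing the maximum adjacency ordering of Nagamochi and Ibaraki [17]. Nagamochi [16] reached the same bound with the minimum degree ordering. Iwata and Konno [12] placed both in a one-parameter family of orderings, and Fox and Woodruff [7] used a member of this family to solve the problem with $O(n^3)$ comparisons. All these algorithms spend $\Theta(n^2)$ calls on an ordering and then contract one pair.

A second approach, due to Chekuri and Quanrud [5], uses the isolating cuts of Li and Panigrahi [15] to give a randomized reduction to general submodular function minimization. Combined with [6], it needs $\tilde O(n^2)$ oracle calls, but it inherits the $\tilde O(n^3)$ arithmetic operations of the cutting-plane method. Both approaches are highly sequential.

For graphs, there is a third approach. The random contraction method of Karger [13] and of Karger and Stein [14] runs in $\tilde O(n^2)$ time and parallelizes well. It has been extended to hypergraphs [4, 8] and to quotients of polymatroids [3]. These algorithms sample edges, or objects that play the role of edges, and an oracle for a symmetric submodular function provides no such objects.

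Our main result (Theorem 2) carries the third approach over to all symmetric submodular functions. For every fixed $\varepsilon>0$, it gives a fully combinatorial randomized algorithm that finds a nontrivial minimizer with probability at least $1-1/n$, using $O(n^{2+\varepsilon})$ oracle calls and other operations. To our knowledge, this is the first combinatorial algorithm that improves on Queyranne's bound.

The oracle calls can be arranged in $O(\log n)$ *rounds*, where the calls in a round depend only on the answers from earlier rounds. In contrast, general submodular function minimization with polynomially many calls requires $\tilde\Omega(n^{1/3})$ rounds, even with randomization [1].

The result does not reduce the number of calls below the $\tilde O(n^2)$ that follows from [5, 6], and its constants make it impractical. We charge the time for writing down the argument of a call to the call itself. The bounds on calls, rounds, and operations on function values do not depend on this convention.

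The proof has three parts.

1. The marginal values along an *arbitrary* ordering define a hypergraph in which every minimizer is a light cut (Lemma 3). This supplies the edges to be sampled.
2. Random contraction in this hypergraph can stall because of large hyperedges. When it does, we find a large set that lies on one side of the minimizer, apart from a constant number of exceptions (Lemmas 8 and 9). Elements that occur in many such sets are put aside.
3. At the end, the minimizer is known up to $O(\log\log n)$ elements. These are located by searching, without scanning the ground set (Lemma 1).

Section 2 recalls random contraction and fixes notation. Section 3 treats the final repair. Section 4 presents the algorithm and derives the main result from a theorem on a single step. Section 5 constructs the hypergraph of an ordering, and Sections 6 and 7 use it to prove the theorem on a single step.

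## 2 Contraction and Marginal Values

Karger's algorithm contracts an edge chosen with probability proportional to its capacity. Every vertex has degree at least the minimum cut value. Hence, in a graph with $m$ vertices, the chosen edge crosses a fixed minimum cut with probability at most $2/m$. The cut therefore survives from $n$ vertices down to $m$ with probability about $(m/n)^2$, and recursive repetition gives a nearly quadratic algorithm [14]. We aim at the exponent $2+\varepsilon$.

Throughout, $f$ is symmetric and submodular, $n\ge2$, and $\lambda$ is the value of a nontrivial minimizer. Subtracting a constant, we assume $f(\varnothing)=0$. The marginal value
$$\partial_v(S):=f(S\cup\{v\})-f(S\setminus\{v\})$$
is nonincreasing in $S$ and satisfies $\partial_v(V\setminus S)=-\partial_v(S)$. We write $x^+:=\max\{x,0\}$.

To *absorb* $v$ into $u$ is to delete $v$ from the ground set and let $u$ stand for both. To *contract* a set is to absorb all its other elements into one of them. These operations preserve symmetry and submodularity. We keep the symbols $V$ and $f$ for the current instance, while $n$ always denotes the original size.

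For the analysis, we fix a nontrivial minimizer $X$ and put $Y:=V\setminus X$. We call $X$ and $Y$ the *sides*.

**Definition 1 (Pure Set).** A set is *pure* if it is contained in one side.

As long as we absorb $v$ into $u$ only when $\{u,v\}$ is pure, $X$ remains a nontrivial minimizer with value $\lambda$.

We fix $0<\varepsilon\le 1/10$ and put $C:=2+\varepsilon$. All constants may depend on $\varepsilon$. A *search* finds the point at which a monotone condition changes along a list of length at most $n$. With $\lceil n^\varepsilon\rceil$ probes per round, it takes $O(1)$ rounds and $O(n^\varepsilon)$ probes.

## 3 Sets Close to a Minimizer

This section shows how to correct a set that differs from a minimizer in a few elements. Sparse minimizers of general submodular functions are studied in [2]. Here symmetry allows far fewer than $n$ calls.

**Definition 2 (Close Set).** A set $S$ is *$k$-close* if some nontrivial minimizer $Z$ satisfies $|S\triangle Z|\le k$, $S\cap Z\ne\varnothing$, and $S\cup Z\ne V$.

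This property is invariant under complementation. Consider the following procedure $\mathsf{Flip}(S)$.

1. With probability $1/2$, replace $S$ by $V\setminus S$. For $T\subseteq V\setminus S$, let $\varphi(T):=f(S\cup T)-f(T)$. This function is nonincreasing.
2. Draw $p$ uniformly from $[1/3,2/3]$. Let $U$ contain each element of $V\setminus S$ independently with probability $p$. Call $T$ *low* if $\varphi(T)\le\varphi(U)$. With probability $1/2$, use strict inequality in this definition instead.
3. Order $V\setminus S$ uniformly at random. Search for the element at which the prefixes become low, and add it to $S$ if it exists.

**Lemma 1.** *If $S$ is $k$-close and is not a nontrivial minimizer, then $\mathsf{Flip}(S)$ is $(k-1)$-close with probability at least $9^{-k}/32$.*

*Proof.* Choose $Z$ as in Definition 2 with $|S\triangle Z|$ minimum. Put $\beta:=f(S\cap Z)-\lambda$ and $\beta':=f(S\cup Z)-\lambda$. Both are nonnegative. By the choice of $Z$, we have $\beta>0$ exactly when $Z\setminus S\neq\varnothing$, and $\beta'>0$ exactly when $S\setminus Z\ne\varnothing$. Complementing $S$ and $Z$ exchanges $\beta$ and $\beta'$. At the cost of a factor $1/2$, we may thus assume that $\beta\ge\beta'$ after Step 1. Then $\beta>0$ and $E:=Z\setminus S\ne\varnothing$.

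Let $T\subseteq Q:=V\setminus(S\cup Z)$. Submodularity and symmetry give
$$f(T\cup E)-f(T)\ge f((V\setminus Z)\cup E)-f(V\setminus Z)=\beta,$$
$$f(S\cup T\cup E)-f(S\cup T)\le f(Z)-f(S\cap Z)=-\beta .$$
We also have $\varphi(E)=f(S\cup Z)-f(E)\le\beta'$. Therefore
$$\varphi(T)-\varphi(T\cup E)\ge2\beta,\qquad \varphi(T\cup E)\le\beta. \tag{1}$$

Let $T':=U\cap Q$, and let $T$ be an independent copy of $T'$. The sets $T$ and $Q\setminus T$ have the same distribution. By symmetry of $f$, exchanging them negates $\varphi(T)+\varphi(T\cup E)$. Hence, with probability at least $1/8$, this sum is nonnegative for both $T$ and $T'$, and $\varphi(T\cup E)\le\varphi(T'\cup E)$. In that event, (1) yields
$$\varphi(T\cup E)\le\varphi(T'\cup E)\le\beta\le\varphi(T),$$
and the two ends differ. Given $T'$, we have $U=T'\cup E$ with probability at least $3^{-k}$. Taking the coin in Step 2 into account,
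$$\Pr[\,T\text{ is not low and }T\cup E\text{ is low}\,]\ge3^{-k}/16. \tag{2}$$
In this event, there are $x\in E$ and $F\subseteq E\setminus\{x\}$ such that $T\cup F$ is not low and $T\cup F\cup\{x\}$ is low.

Generate the order in Step 3 by independent uniform times in $[0,1]$, and let $T_p$ be the set of elements with time less than $p$. The element found belongs to $E$ with probability
$$\sum_{x\in E}\int_0^1\Pr[\,T_p\setminus\{x\}\text{ is not low and }T_p\cup\{x\}\text{ is low}\,]\,dp .$$
For $p\in[1/3,2/3]$, each possible intersection of $T_p$ with $E\setminus\{x\}$ has probability at least $3^{-(k-1)}$, independently of $T_p\cap Q$. By (2), the sum is at least $\frac13\cdot3^{-(k-1)}\cdot3^{-k}/16=9^{-k}/16$. Adding an element of $E$ makes $S$ a $(k-1)$-close set. ∎

The procedure $\mathsf{Repair}(S)$ performs $\lceil2(32\cdot9^k)^k\ln n\rceil$ independent trials. Each trial starts from $S$, applies $\mathsf{Flip}$ $k$ times, and evaluates $f$ on all $k+1$ sets. If $S$ is $k$-close, then a nontrivial minimizer is evaluated with probability at least $1-n^{-2}$. For $k=O(\log\log n)$, this takes $n^{\varepsilon+o(1)}$ calls in $O(\log\log n)$ rounds.

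## 4 Recursive Contraction with Passive Elements

The algorithm divides the current ground set into a set $A$ of *active* elements and a list $\Pi$ of *passive* elements. Each active element has a weight $w(v)\in(0,1]$ with $O(\log n)$ bits. Progress is measured by $\Phi:=w(A)$.

A *step* either absorbs some active elements into other elements, or *marks* a set $Z\subseteq A$, which halves the weight of each element of $Z$. An element that absorbs others keeps its own status and weight. The next definition involves constants $q$ and $K$.

**Definition 3 (Safe Step).** A step is *safe* if it absorbs $v$ into $u$ only when $\{u,v\}$ is pure, and marks $Z$ only when all but at most $K$ elements of $Z$ lie in one side. If $\Phi'$ is the total weight after the step, its *gain* is
$$G:=\min\{\Phi/\Phi',\,1/q\}^C$$
when it is safe, and $G:=0$ otherwise.

**Theorem 1.** *There are positive constants $q,\gamma,K,\Phi_0$ and a fully combinatorial randomized procedure $\mathsf{Step}$ with the following property. Suppose that $\Phi\ge\Phi_0$, that $\Pi$ can be divided into at most $\sqrt{\log n}$ pure intervals, and that $f(\{v\})>\lambda$ for all $v\in A$. Then $\mathbb E[G]\ge1+\gamma$.*

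*Whenever $|A|\le m$, the procedure takes $O(1)$ rounds and $(m^2+mn^\varepsilon)\log^{O(1)}n$ calls and operations.*

We prove Theorem 1 in Sections 5–7. Assuming it, we define a procedure $\mathsf{Phase}(m)$ for instances with $|A|\le m$.

1. Give every active element weight 1. Apply $\mathsf{Step}$ until $\Phi\le m^{1-\varepsilon}$. Evaluate all active singletons initially and after each step. Abandon the phase if $J:=\lceil\log_{1+\gamma}(2m^{\varepsilon C})\rceil$ steps do not suffice.
2. Call two sets marked in this phase *adjacent* if they had more than $2K$ common elements when they were marked. Make an active element passive if it lies in at least $\varepsilon^2\log_2m$ marked sets and these are pairwise adjacent.
3. Divide the new passive elements into *groups* according to the connected component that contains their marked sets. Append the groups to $\Pi$ one after another.

An active element with fewer than $\varepsilon^2\log_2m$ marks has weight greater than $m^{-\varepsilon^2}$. Every other element that stays active lies in two nonadjacent sets. Hence a completed phase leaves at most
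$$m^{1-\varepsilon+\varepsilon^2}+KJ^2\le m':=m^{1-\varepsilon+2\varepsilon^2}$$
active elements, provided that $m$ exceeds a constant $m_0$. We also choose $m_0$ so that $m_0^{1-\varepsilon}\ge\Phi_0$.

**Lemma 2.** *There is a constant $k_0$ with the following property. Let $m>m_0$, and suppose that $\Pi$ can be divided into at most $\sqrt{\log n}$ pure intervals. With probability at least $q^Cm^{-\varepsilon C}/2$, the phase either evaluates a nontrivial minimizer or is completed with all steps safe. In the latter case, it creates at most $k_0$ groups, and each group can be assigned a side so that at most $k_0$ of their elements lie outside the assigned sides.*

*Proof.* Let $\Gamma_t$ be the product of the first $t$ gains. Stop the process as soon as $\Phi\le m^{1-\varepsilon}$, an active singleton has value $\lambda$, or a step is unsafe. By Theorem 1, the stopped process $\Gamma_t(1+\gamma)^{-t}$ is a submartingale starting at 1.

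Before stopping, $\Gamma_t\le m^{\varepsilon C}$. Hence the process never exceeds $q^{-C}m^{\varepsilon C}$, and it is at most $1/2$ if it is still running at time $J$. It is zero after an unsafe step. Since its expectation at time $J$ is at least 1, the probability bound follows.

Suppose that all steps are safe. Assign to each marked set a side that contains all but at most $K$ of its elements. Adjacent sets receive the same side, so each group receives a side. A component that yields a group contains at least $\varepsilon^2\log_2m$ of the at most $J$ marked sets. A passive element outside the side of its group is an exception in at least $\varepsilon^2\log_2m$ marked sets. As $J=O(\log m)$, both counts are bounded by a constant. ∎

Iterating $m\mapsto m'$ from $n$ reaches $m_0$ after $d=O(\log\log n)$ levels. We use $k:=k_0d$ in $\mathsf{Repair}$. The algorithm calls $\mathsf{OptSet}(n)$ with all elements active, and outputs the best nonempty proper subset evaluated anywhere. If $n$ is below a suitable constant, it enumerates all subsets instead.

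> **Algorithm 1** $\mathsf{OptSet}(m)$
>
> 1. If $m\le m_0$, run $\mathsf{Repair}(S)$ for every union $S$ of active elements and groups, and return.
> 2. Run $\mathsf{Phase}(m)$ on $\lceil4q^{-C}m^{\varepsilon C}\ln n\rceil$ independent copies of the current instance.
> 3. In each completed copy:
>    - run $\mathsf{Repair}(\{u\})$ for every $u$ that was active at the start of this phase and survived it, or that now stands for such an active element;
>    - call $\mathsf{OptSet}(m')$.

**Theorem 2.** *For every fixed $\varepsilon>0$, there is a fully combinatorial randomized algorithm that finds a nontrivial minimizer of any symmetric submodular function $f:2^V\to\mathbb R$ on $n\ge2$ elements with probability at least $1-1/n$. It makes $O(n^{2+\varepsilon})$ oracle calls in $O(\log n)$ rounds. Apart from writing down the arguments of these calls, it performs $O(n^{2+\varepsilon})$ operations.*

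*Proof.* Follow a branch of the recursion on which all steps are safe. By Lemma 2, the list $\Pi$ on this branch consists of at most $3k\le\sqrt{\log n}$ pure intervals. At each level, some copy succeeds in the sense of Lemma 2 with probability at least $1-n^{-2}$. Thus, except with probability $dn^{-2}$, either a nontrivial minimizer is evaluated or a safe branch reaches line 1.

In the second case, let $S$ be the union of the active elements in $X$ and the groups assigned to $X$. Then $|S\triangle X|\le k$. If $S\cap X\ne\varnothing$ and $S\cup X\ne V$, then $S$ is $k$-close.

Otherwise one side, say $X$, consists of at most $k$ passive elements. Consider the last phase at whose start $X$ contained an active element. Since passive elements are never absorbed, $X$ does not change after this phase. At its end, some $u\in X$ stands for that active element. The set $\{u\}$ is $k$-close and is treated in line 3.

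In both cases, $\mathsf{Repair}$ succeeds with probability at least $1-n^{-2}$. The total failure probability is at most $(d+1)n^{-2}\le1/n$.

We turn to the cost. Since $m/m'=m^{\varepsilon(1-2\varepsilon)}$ and $(\log n)^{O(d)}=n^{o(1)}$, there are at most $(n/m)^{C/(1-2\varepsilon)}n^{o(1)}$ recursive calls with parameter $m$. Each costs at most $m^{2+\varepsilon C}n^{\varepsilon+o(1)}$. The total is $n^{2+O(\varepsilon)}$.

No recursive call needs to scan the passive elements. Lists are shared with the parent call. The random sets and orders in $\mathsf{Flip}$ are drawn once on the original ground set, for each trial and each of the $k$ applications, and all calls of $\mathsf{Repair}$ use their restrictions. These choices are independent of the phases, so the analysis above is unaffected.

All copies and repairs run in parallel. A phase takes $O(\log m)$ rounds, and $\log m$ decreases geometrically along a branch. Hence there are $O(\log n)$ rounds. Rescaling $\varepsilon$ completes the proof. ∎

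## 5 The Hypergraph of an Ordering

Given an ordering of $V$, let $P_u$ be the set of elements preceding $u$, and let $O_u$ be the side that does not contain $u$.

**Definition 4 (Adjacency).** The *adjacency* of $v$ to $u$ is
$$c(u,v):=\partial_v(P_u)-\partial_v(P_u\cup\{u\}).$$

When $v$ follows $u$, this is the amount by which choosing $u$ lowers the key of $v$ in the orderings of [12]. Here, however, the ordering need not be greedy. We have $c(u,v)\ge0$ and $\sum_uc(u,v)=2f(\{v\})$. For $u\ne v$, we also have
$$c(u,v)=\partial_u(P_u\setminus\{v\})-\partial_u(P_u\cup\{v\}). \tag{3}$$

Divide the ordering into three consecutive intervals $L,M,R$, and put
$$p^+(u):=\partial_u(P_u)-\partial_u(P_u\cup(O_u\setminus R))\qquad(u\in L\cup M),$$
$$p^-(u):=\partial_u(P_u\setminus(O_u\setminus L))-\partial_u(P_u)\qquad(u\in M\cup R).$$
These quantities are nonnegative. Write $p:=p^+$ on $L$ and $p:=p^-$ on $R$.

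**Lemma 3.** *For $v\in M\cap O_u$, we have $c(u,v)\le p^+(u)$ if $v$ follows $u$, and $c(u,v)\le p^-(u)$ if $v$ precedes $u$. Moreover, there is $\Delta\ge0$ such that*
$$\sum_{u\in M}p^+(u)=\sum_{u\in M}p^-(u)=\Delta,\qquad \sum_{u\in L\cup R}p(u)+\Delta\le2\lambda .$$

*Proof.* The first assertion follows from (3) and the monotonicity of $\partial_u$. Put $M_X:=M\cap X$ and $M_Y:=M\cap Y$. Each term in $p^\pm$ telescopes when it is summed separately over the two sides. Both sums over $M$ equal
$$\Delta:=f(L\cup M_X)+f(L\cup M_Y)-f(L)-f(L\cup M).$$
For $u\in L$, we have $p^+(u)\le\partial_u(P_u)-\partial_u(P_u\cup O_u)$. Hence
$$\sum_{u\in L}p(u)\le f(L)-[f(L\cup Y)-f(Y)]-[f(L\cup X)-f(X)].$$
For $u\in R$, we have $P_u\setminus(O_u\setminus L)=L\cup(P_u\setminus O_u)$. Hence
$$\sum_{u\in R}p(u)=[f(L\cup X)-f(L\cup M_X)]+[f(L\cup Y)-f(L\cup M_Y)]+f(L\cup M).$$
The two right-hand sides add up to $2\lambda-\Delta$. ∎

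From now on, we assume the hypotheses of Theorem 1. The constants are chosen in the following order, with each requirement depending only on earlier choices:

- $q$ is small, $\eta:=q/1000$, and $\tau:=\eta/100$;
- $\zeta$ is small, and $\zeta/\zeta'$ is a large integer;
- $K$ is large, and finally $\Phi_0$ is large.

We write $o(1)$ for a quantity that tends to zero as $\Phi\to\infty$. Note that $n\ge\Phi$.

**The random ordering.** Give each active element independently a label $1,\dots,5$, with respective probabilities
$$\zeta',\quad\zeta-\zeta',\quad1-2\zeta,\quad\zeta-\zeta',\quad\zeta' .$$
Passive elements receive label 3. Sort by label. Within each label, use a fixed order, in which $\Pi$ comes first. Let $L$ consist of labels 1 and 2, $M$ of label 3, and $R$ of labels 4 and 5. The elements of $L\cup R$ are called *outer*.

Put $W:=A\cap M$, $P:=w(W)/\Phi$, and $\mu(S):=w(S)/w(W)$ for $S\subseteq W$. The ordering is *void* if $P<1-3\zeta$. By Chebyshev's inequality, this has probability $o(1)$. The following definitions concern orderings that are not void.

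For outer $u$, let $h(u)$ be the largest number with $\mu\{v:c(u,v)\ge h(u)\}\ge1-q$. It measures the adjacency to $u$ that nearly all of $W$ has in common. For $v\in W$, put
$$D(v):=\sum_{u\in M}c(u,v)=\partial_v(L)+\partial_v(R),$$
$$s(v):=D(v)+\sum_{u\text{ outer}}(c(u,v)-h(u))^+,\qquad b(v):=\sum_{u\text{ outer}}(h(u)-c(u,v))^+ .$$
Let $\theta$ be the smallest number with $\mu\{s\le\theta\}\ge1-q$. Finally, put
$$\Theta:=\theta/q^2,\qquad W_0:=\{v\in W:s(v)\le\Theta\},\qquad \bar b:=\max_{v\in W_0}b(v).$$

The algorithm can compute all these quantities. The next three are used only in the analysis. For outer $u$, let $t(u):=\max_{v\in W\cap O_u}c(u,v)$, with $t(u):=0$ if there is no such $v$. Put
$$\kappa:=\Delta+\sum_{u\text{ outer}}(t(u)-h(u))^+,\qquad \omega:=\sum_{u\text{ outer}}(h(u)-t(u))^+ .$$

**Lemma 4.** *Every $v\in W$ satisfies $\kappa+b(v)<\omega+s(v)$. The set $\{v\in W:s(v)\le\kappa\}$ is pure.*

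*Proof.* By Lemma 3,
$$\sum_{u\text{ outer}}t(u)+\Delta\le2\lambda<2f(\{v\})=\sum_{u\text{ outer}}c(u,v)+D(v).$$
Subtracting $\sum h(u)$ gives the inequality. If $\omega=0$, the set in question is therefore empty.

If $h(u)>t(u)$, then $\{v:c(u,v)\ge h(u)\}$ lies in the side of $u$ and has measure greater than $1/2$. Thus all such $u$ lie in one side. An element $v\in W$ of the other side has $c(u,v)\le t(u)$ for each of them. It follows that $b(v)\ge\omega$, and hence $s(v)>\kappa$. ∎

**Blocks.** The list $\Pi$ may be too long to scan. For each $v\in W$, divide its total adjacency to $\Pi$ into $\lceil\log n\rceil$ equal parts. Search for the elements of $\Pi$ at which the cumulative adjacency first reaches each multiple of one part. These elements, and the maximal intervals that avoid them, are called *blocks*.

There are $O(m\log n)$ blocks. The adjacency $c(B,v):=\sum_{u\in B}c(u,v)$ takes four calls to evaluate. At most $\sqrt{\log n}$ blocks are impure, and every impure block satisfies
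$$c(B,v)\le D(v)/\log n\qquad(\forall v\in W). \tag{4}$$
Absorbing an element into a block means absorbing it into the first element of the block.

**Hyperedges.** Suppose that $\theta>0$. A *center* is an outer element, an *inner* center (a block or an element of $W$), or an extra symbol $\star$. For $v\in W$, put
$$\hat c(u,v):=\begin{cases}(c(u,v)-h(u))^+/\max\{\theta,s(v)\}&(u\text{ outer}),\\ c(u,v)/\max\{\theta,s(v)\}&(u\text{ inner}),\\ (1-s(v)/\theta)^+&(u=\star).\end{cases}$$
Then $\sum_u\hat c(u,v)=1$.

**Definition 5 (Hyperedge).** For a center $u$ and a level $\xi\ge0$, the set $\{v\in W:\hat c(u,v)>\xi\}$ is a *hyperedge*. If $u$ is inner, we split this set into a *forward* hyperedge, consisting of the members after $u$, and a *backward* hyperedge, consisting of those before $u$. Empty hyperedges are ignored. A hyperedge is *cut* if its members, together with its center when $u\ne\star$, do not form a pure set.

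Let $\nu$ be the measure on hyperedges given by the Lebesgue measure on levels, summed over centers and directions. Put $\rho(e):=1/2$ if $e$ has an inner center, and $\rho(e):=1$ otherwise. A *direction* is a choice of forward or backward. It *admits* the inner hyperedges of that kind and all hyperedges that are not inner.

**Lemma 5.** *We have $\int\mu(e)\,d\nu=1$, and $\mu(e)\le1-q$ unless $e$ is inner. If $\kappa<\theta$, then the following hold for each direction.*

1. *The admitted cut hyperedges have measure at most $1+o(1)$. In particular, $\int_{\rm cut}\rho\,d\nu\le1+o(1)$.*
2. *If $W_0$ is deleted from every hyperedge, then the admitted cut hyperedges have measure at most $q^2+o(1)$.*

*Proof.* The first sentence follows from $\sum_u\hat c(u,v)=1$ and the choices of $h$ and $\theta$.

The cut hyperedges at an outer center $u$ have measure at most $(t(u)-h(u))^+/\theta$. By Lemma 3, those at pure inner centers have total measure at most $\Delta/\theta$ in each direction. By (4), impure blocks contribute $o(1)$. Together these amount to at most $\kappa/\theta+o(1)$.

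The hyperedge at $\star$ with level $\xi$ is $\{s<\theta(1-\xi)\}$. By Lemma 4, it is pure if $\xi\ge1-\kappa/\theta$. This proves (1).

Outside $W_0$, the denominator in $\hat c$ exceeds $\Theta$ and $\hat c(\star,v)=0$. The same argument then gives the bound $\kappa/\Theta+o(1)$ in (2). ∎

A hyperedge is *small* if $\mu(e)<\eta$, and *large* otherwise. Put
$$\Lambda:=\int_{\text{large inner}}\mu(e)\,d\nu .$$

**Definition 6 (Dense Ordering).** An ordering is *dense* if it is not void and
$$\theta>0,\qquad\bar b<2\Theta,\qquad\mu(W\setminus W_0)<\eta/2,\qquad\Lambda\ge q/10 .$$

The procedure $\mathsf{Step}$ draws a random ordering. It does nothing if the ordering is void. It tries to mark a set if the ordering is dense (Section 7), and otherwise performs a contraction (Section 6).

## 6 Contraction from an Ordering

In this section the ordering is fixed, and it is neither void nor dense. We use two basic operations.

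The *core operation* contracts $\{v\in W:s(v)\le\theta\}$. It leaves $\Phi'\le(q+3\zeta)\Phi+1\le2q\Phi$. If $\kappa\ge\theta$, it is safe by Lemma 4. Performing it with probability
$$p_0:=2(2q)^C$$
therefore guarantees $\mathbb E[G]\ge2$ whenever $\kappa\ge\theta$. Since $C>2$, we have $p_0\le\tau\eta/20$ for small $q$.

The *batch operation* is applied to a family $\mathcal E$ of hyperedges whose centers differ from $\star$. It chooses a direction at random. Each center independently draws a level uniformly from $[0,1/\tau]$. It selects its admitted hyperedge at that level if this hyperedge belongs to $\mathcal E$.

Every element covered by a selected hyperedge is then absorbed into the center of one such hyperedge. No cycle arises, since all the inner hyperedges used have the same direction.

**Lemma 6.** *Suppose that the admitted cut hyperedges of $\mathcal E$ have measure at most 2 in each direction. Then the batch operation satisfies*
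$$\mathbb E[G]-1\ge\tau\left(\int_{\mathcal E,\ \rm uncut}CP\rho\mu\,d\nu-\int_{\mathcal E,\ \rm cut}\rho\,d\nu-9\tau\right).$$

*The same holds if a fixed set is deleted from every hyperedge.*

*Proof.* Fix the direction, and let $y\le2$ be the measure of the admitted cut hyperedges of $\mathcal E$. Let $d_v\le1$ be the measure of the admitted uncut ones that contain $v$, and let $\bar d$ be the $\mu$-average of $d_v$.

With probability at least $1-\tau y$, no cut hyperedge is selected. Given this event, the levels are still independent, and $v$ is covered with probability at least $1-e^{-\tau d_v}\ge\tau d_v-\tau^2/2$. A safe step has $G\ge1+C(\Phi-\Phi')/\Phi$. Consequently,
$$\mathbb E[G]\ge(1-\tau y)\bigl(1+CP(\tau\bar d-\tau^2/2)\bigr)\ge1+\tau(CP\bar d-y)-9\tau^2 .$$
Averaging over the two directions introduces the factor $\rho$. ∎

**Lemma 7.** *For every ordering that is neither void nor dense, there is an explicit randomized step with $\mathbb E[G]\ge1+\tau\eta/20$.*

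*Proof.* We use the first of the following cases that applies. Any probability left unassigned is spent on doing nothing, which has gain 1.

**Case 1 ($\theta=0$).** Here $\kappa\ge\theta$, so we perform the core operation.

**Case 2 ($\bar b\ge2\Theta$).** Lemma 4 gives $\omega\ge\bar b-\Theta\ge\bar b/2$. For each outer $u$, draw $\xi_u$ independently and uniformly from $[0,\bar b/q]$. Contract
$$Z:=\{v\in W_0:c(u,v)\ge h(u)-\xi_u\text{ for all outer }u\}.$$

For the analysis, choose numbers $0\le\omega_u\le(h(u)-t(u))^+$ with sum $\bar b/2$. With probability at least $1-e^{-q/2}\ge q/3$, some $u$ has $\xi_u<\omega_u$. In that event, every $v\in Z$ has $c(u,v)>t(u)$, so $Z$ is pure.

Condition on the first such $u$. This center excludes $\mu$-measure at most $q$ from $Z$. The conditioning can only increase the other levels stochastically. Hence the other centers exclude a given $v\in W_0$ with probability at most $qb(v)/\bar b\le q$. Also $\mu(W\setminus W_0)\le q$.

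The conditional expectation of $\max\{\Phi'/\Phi,q\}$ is thus at most $4q+3\zeta+o(1)\le5q$. Jensen's inequality gives $\mathbb E[G]\ge(q/3)(5q)^{-2}\ge2$.

**Case 3 ($\mu(W\setminus W_0)\ge\eta/2$).** With probability $p_0$, perform the core operation. With probability $1/2$, perform the batch operation on all hyperedges with $W_0$ deleted. We may assume that $\kappa<\theta$.

By Lemma 5(2), the admitted cut hyperedges have measure at most $2q^2$ in each direction. Therefore, the uncut hyperedges containing a given $v\notin W_0$ have $\rho\,d\nu$-measure at least $1/2-2q^2\ge1/3$. Since $CP\ge2$, Lemma 6 gives
$$\mathbb E[G]-1\ge\frac\tau2\left(\frac\eta3-2q^2-9\tau\right)-p_0\ge\frac{\tau\eta}{20}.$$

**Case 4 ($\Lambda<q/10$).** Let $\mathcal E_1$ consist of the small hyperedges with center other than $\star$. Let $\mathcal E_2$ consist of the large outer hyperedges and all hyperedges at $\star$. Then $\nu(\mathcal E_2)\le1+1/\eta$. We choose among the following mutually exclusive actions.

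- With probability $p_0$, perform the core operation.
- With probability $1/2$, perform the batch operation on $\mathcal E_1$.
- With probability density $\frac\tau4(1-\mu(e))\,d\nu$, contract a single hyperedge $e\in\mathcal E_2$.

The last action has total probability at most $1/4$. Its damping factor follows the idea of [4]. We may again assume that $\kappa<\theta$. By Lemma 6,
$$\mathbb E[G]-1\ge\frac\tau2\left(\int g(e)\,d\nu-9\tau\right)-p_0,$$
where $g$ is given by the following table.

| hyperedge | uncut | cut |
|---|---|---|
| in $\mathcal E_1$ | $CP\rho\mu$ | $-\rho$ |
| in $\mathcal E_2$ | $\frac{1-\mu}2\cdot\frac{CP\mu}{1-P\mu}-o(1)$ | $-\frac{1-\mu}2$ |
| large inner | $0$ | $0$ |

The uncut entry for $\mathcal E_2$ comes from $\Phi'\le(1-P\mu)\Phi+1$ and Bernoulli's inequality.

We compare $g(e)$ with
$$g_0(e):=(1+q/2)\mu(e)-\rho(e)\mathbf 1[e\text{ is cut}].$$

- On uncut members of $\mathcal E_1$, we have $g\ge g_0$, because $CP/2\ge1+q/2$.
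- On cut members of $\mathcal E_1$, we have $g\ge g_0-2\eta$.
- On $\mathcal E_2$, we have $1-\mu\ge q$, and hence $(1-\mu)/(1-P\mu)\ge q/(q+3\zeta)$. These two inequalities give $g\ge g_0-o(1)$ in the cut and the uncut case, respectively.
- On large inner hyperedges, we have $g\ge g_0-2\mu$.

By Lemma 5, $\int g_0\,d\nu\ge q/2-o(1)$, and the cut hyperedges have measure at most $2+o(1)$. Thus
$$\int g\,d\nu-9\tau\ge q/2-5\eta-2\Lambda-9\tau-o(1)\ge q/4 .$$
This gives $\mathbb E[G]-1\ge\tau q/8-p_0\ge\tau\eta/20$. ∎

## 7 Marking from Dense Orderings

Put $\sigma:=q^4/400$. For $r>0$, the procedure $\mathsf{Sample}(r)$ draws a fresh random ordering. It returns $\varnothing$ unless this ordering is dense and has $\theta\le r$.

Otherwise, it considers the triples consisting of a center $u$, a direction, and a level $\xi\ge0$, where $u$ is inner or has label 2 or 4. Each triple determines the set
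$$\{v\in W_0: v\text{ lies in the given direction from }u,\ c(u,v)>\xi\}.$$
Let $\mathcal L$ be the family of triples whose set has $\mu$-measure at least $\eta/2$. If the levels in $\mathcal L$ have total length less than $\sigma r$, the procedure returns $\varnothing$. If not, it returns the set of a uniformly random triple in $\mathcal L$.

When the ordering drawn by $\mathsf{Step}$ is dense, $\mathsf{Step}$ sets $r$ equal to its value of $\theta$. It draws independent sets $B$ and $B'$ from $\mathsf{Sample}(r)$, and marks $Z:=B\cap B'$ if $w(Z)\ge\eta^2\Phi/1000$.

We first show that this is almost always safe. The argument uses the level-one bound on influences from the analysis of Boolean functions [18].

**Lemma 8.** *There is a constant $K_0$, independent of $K$, such that for every $r>0$ the probability of an unsafe mark is at most $K_0/K+o(1)$.*

*Proof.* By (4), the triples of $\mathcal L$ centered at impure blocks have total length at most $\Theta/\sqrt{\log n}=o(r)$. Such a triple is therefore chosen with probability $o(1)$, and we may disregard that event.

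If $B$ is impure and its center is pure, let $N$ be the set of members of $B$ on the side opposite to the center. Otherwise let $N:=\varnothing$. Outside the disregarded event, $B\setminus N$ is pure. We claim that, for a constant $K_0$,
$$\sum_{v\in A}\Pr[v\in N]^2\le K_0. \tag{5}$$

Consider an element $x\in X$ and the forward triples. Define a function of the labels by
$$\Psi:=\sum_{u\in Y\text{ of label 2 or 3}}p^+(u).$$
Suppose that $x$ has label 3. Let $F(x)$ be the sum of $c(u,x)$ over the elements $u\in Y$ of label 2 or 3 that precede $x$. Changing the label of $x$ to 1 adds $x$ to $P_u$ for these $u$, and leaves $P_u\cup(O_u\setminus R)$ unchanged. By (3), it lowers $\Psi$ by exactly $F(x)$.

Given the ordering, the probability that $x\in N$ through a forward triple is at most $\min\{1,F(x)/(\sigma r)\}$. This probability is positive only if the ordering is dense, $\theta\le r$, $x\in W_0$, and there is some $y\in W_0\cap Y$. Suppose that these conditions hold.

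For outer $u$, let $z_u$ be the one of $x,y$ that lies in $O_u$. Since $b(x),b(y)<2\Theta$ and $s(x)\le\Theta$, we have
$$\sum_{u\text{ outer}}c(u,z_u)\ge\sum_{u\text{ outer}}h(u)-4\Theta,\qquad 2\lambda<2f(\{x\})\le\sum_{u\text{ outer}}h(u)+\Theta .$$
Lemma 3 now gives
$$\Delta+\sum_{u\text{ outer}}\bigl(p(u)-c(u,z_u)\bigr)\le5\Theta,$$
and every summand is nonnegative. In $\Psi-F(x)$, the elements of label 3 contribute at most $\Delta$, and each $u\in Y$ of label 2 contributes $p(u)-c(u,z_u)$. Hence $\Psi-F(x)\le5r/q^2$.

Put $H:=\min\{\Psi,6r/q^2\}/(\sigma r)$. This is a function of the labels, bounded by $6/(\sigma q^2)$. Let $H_{x\to i}$ be its value when $x$ is given label $i$. We always have $H_{x\to3}\ge H_{x\to1}$. Under the conditions above, the difference is at least $\min\{1,F(x)/(\sigma r)\}$. Therefore
$$\Pr[x\in N\text{ through a forward triple}]\le\mathbb E[H_{x\to3}-H_{x\to1}]=\mathbb E[H\chi_x],$$
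where
$$\chi_x:=\frac{\mathbf 1[x\text{ has label }3]}{1-2\zeta}-\frac{\mathbf 1[x\text{ has label }1]}{\zeta'} .$$
The variables $\chi_x$ are independent, with mean zero and variance at most $2/\zeta'$. By Bessel's inequality,
$$\sum_{x\in A\cap X}\mathbb E[H\chi_x]^2\le\frac2{\zeta'}\left(\frac6{\sigma q^2}\right)^2 .$$

For backward triples, the same proof applies with $p^-$, labels 3 and 4 in $\Psi$, and label 5 in place of label 1. Exchanging $X$ and $Y$ covers the other side. This proves (5).

Define $N'$ from $B'$ in the same way. By (5), $\mathbb E|N\cap N'|\le K_0$. Since all weights are at most 1, the Cauchy–Schwarz inequality gives $\mathbb E[w(N)]\le\sqrt{K_0\Phi}$. Except with probability $K_0/K+o(1)$, we thus have
$$|N\cap N'|\le K,\qquad w(N\cup N')<\eta^2\Phi/1000 .$$
If $Z$ is then marked, it contains an element outside $N\cup N'$. The pure sets $B\setminus N$ and $B'\setminus N'$ both lie in the side of this element. Every element of $Z$ on the other side belongs to $N\cap N'$, so the mark is safe. ∎

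It remains to show that a mark is made often enough. Call $r>0$ *central* if each of the events $\theta\le r$ and $\theta\ge r$ has probability at least $1/3$ conditional on the ordering being dense. The value of $\theta$ in a random dense ordering is central with probability at least $1/3$.

**Lemma 9.** *If the ordering is dense with probability at least $1/2$ and $r$ is central, then a mark is made with probability at least $\eta^2/1000$.*

*Proof.* Let $L_1$ and $R_5$ be the sets of elements with labels 1 and 5. For every active $v$, consider
$$D(v)=\partial_v(L)+\partial_v(R),\qquad D^+(v):=\partial_v(L_1)+\partial_v(R_5).$$
Both are independent of the label of $v$. The second is the total adjacency of $v$ to the elements of labels 2, 3, and 4.

In a dense ordering, $\Lambda\ge q/10$ implies that the $\mu$-average of $\min\{1,D(v)/\theta\}$ is at least $q/10$. Hence $\mu\{D\ge q\theta/20\}\ge q/20$. With probability at least $1/6$, the ordering is dense and $\theta\ge r$. It follows that
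$$\sum_{v\in A}w(v)\Pr[D(v)\ge qr/20]\ge q\Phi/150 .$$
Thus the set $A^*$ of those $v$ with $\Pr[D(v)\ge qr/20]\ge q/300$ has weight at least $q\Phi/300$.

Let $v\in A^*$. Since $L$ and $R$ have the same distribution, $\Pr[\partial_v(L)\ge qr/40]\ge q/600$. The set $L$ can be coupled so that it contains $\zeta/\zeta'$ independent copies of $L_1$. By the monotonicity of $\partial_v$,
$$\Pr[\partial_v(L_1)\ge qr/40]\ge(q/600)^{\zeta'/\zeta}\ge0.999 .$$
The same holds for $R_5$. So, with probability at least $0.99$, we have $v\in W$ and $D^+(v)\ge qr/20$. By Markov's inequality, with probability at least $0.98$, the elements with these two properties have weight at least $q\Phi/600>\eta\Phi/2$.

Consequently, with probability at least $1/6-0.02>1/7$, the ordering is dense, $\theta\le r$, and some $v\in W_0$ has $D^+(v)\ge qr/20$. We claim that $\mathcal L$ then has length at least $\sigma r$.

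Suppose first that $\Theta\ge qr/40$. The large inner hyperedges have measure at least $\Lambda\ge q/10$. Such a hyperedge at level $\xi$ loses measure less than $\eta/2$ when it is restricted to $W_0$. What remains is contained in the set of the corresponding triple at level $\theta\xi$. Hence $\mathcal L$ has length at least $q\theta/10\ge\sigma r$.

Suppose next that $\Theta<qr/40$. Then
$$\sum_{u\text{ of label 2 or 4}}h(u)\ge D^+(v)-s(v)\ge qr/40\ge\sigma r .$$
For such $u$, every level below $h(u)$ gives a triple whose set has measure at least $1-q-\eta/2$. This triple belongs to $\mathcal L$, and the claim follows.

We conclude that $\mathbb E[w(B)]\ge\frac17\cdot\frac\eta2(1-3\zeta)\Phi\ge\eta\Phi/21$. By independence and the Cauchy–Schwarz inequality,
$$\mathbb E[w(Z)]=\sum_{v\in A}w(v)\Pr[v\in B]^2\ge\eta^2\Phi/441 .$$
Since $w(Z)\le\Phi$, the lemma follows. ∎

*Proof of Theorem 1.* Let $\pi$ be the probability that the ordering is dense. A safe mark has gain at least $1+\eta^2/1000$. A mark never lowers $\Phi$ by more than half, so declaring it unsafe costs at most $2^C\le8$ in gain. Lemmas 7–9 give
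$$\mathbb E[G]-1\ge(1-\pi-o(1))\frac{\tau\eta}{20}+\frac{\mathbf 1[\pi\ge1/2]}6\left(\frac{\eta^2}{1000}\right)^2-\frac{8K_0}K-o(1).$$
Whether or not $\pi\ge1/2$, one of the first two terms exceeds a positive constant that does not depend on $K$. Choosing first $K$ and then $\Phi_0$ large yields $\gamma>0$.

A step examines at most three orderings. For each of them, the blocks are found by $O(m\log n)$ parallel searches. The adjacencies between centers and elements of $W$ then take $O(m^2\log n)$ calls in one round. The remaining quantities are obtained by sorting and summing these values.

Finally, we remove divisions and real random numbers. Round each $\hat c(u,v)$ down to a multiple of $n^{-2}$, using $O(\log n)$ doublings, subtractions, and comparisons. This only shrinks hyperedges, and it changes $\sum_u\hat c(u,v)$ by $O(1/n)$. The estimates in Lemmas 5–7 absorb this error, and Lemma 9 uses only that the rounded values do not exceed the exact ones.

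The constants $q,\zeta,\zeta'$ can be taken rational. Every other random choice compares a uniform variable with known probabilities or with ratios of integer combinations of function values. Taking $O(\log n)$ random bits for each choice changes the distribution of the step by $o(1)$ in total variation, which is harmless because $G\le q^{-C}$. Each resulting comparison takes $O(\log n)$ additions. Thus $\mathsf{Step}$ is fully combinatorial. ∎
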